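# A Short Convergence Proof for Linearized Swing Dynamics under Optimal Load Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Topcu and Low proved that a local frequency-based load control steers a power network to the solution of an optimal load control problem. The setting is a connected network with linearized branch flows, positive inertia, damping and line coefficients, and smooth strictly convex disutilities. We give an elementary proof of their theorem. The usual energy inequality shows that the velocity of the branch flows is square integrable. Differentiating the Lagrangian shows the same for the velocity of the frequencies. The trajectory therefore accumulates at an equilibrium, and the energy inequality forces it to converge there. The proof needs no invariance principle, stability by linearization, duality theorem or Lipschitz condition. For strongly convex disutilities, the same two formulas also give a global exponential rate.

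## I. Introduction

When generation and demand in a transmission network fall out of balance, the bus frequencies drift. A load can measure this drift locally and respond without any communication. Zhao, Topcu and Low [1] showed that, for a suitable response and linearized branch flows, the network executes a primal-dual algorithm. Their main theorem states that every trajectory converges and that its limit solves an *optimal load control (OLC)* problem. The difficulty is that the energy dissipation involves only the frequencies, while the equilibrium branch flows need not be unique.

The proof in [1] applies LaSalle's invariance principle to the quadratic Lyapunov function of Arrow, Hurwicz and Uzawa [2]. It then linearizes a reduced system, proves its exponential stability, and checks the Cauchy criterion for the branch flows. The journal version [3] drops the extra regularity condition that this requires, but still analyzes limit sets. The shortest proof we know is that of You and Mallada for general saddle flows [4, Theorem 1 and Proposition 2]. They apply the invariance principle, show that the invariant set consists of equilibria, and recenter the Lyapunov function at a cluster point, as in Opial's argument [5].

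Other authors avoid the invariance principle at the price of further estimates. For twice differentiable objectives, Cherukuri *et al.* [6] add the squared speed to the Lyapunov function, and Qu and Li [7] add a cross term. Saoud [8] gives general criteria based on a pair of differential inequalities. Closest to our work is Niederländer [9, Theorem 3.1], who uses the formula for the derivative of the Lagrangian along a trajectory. That formula is classical: it appears in the circuit theory of Brayton and Moser [10], and [9] traces its use in optimization to Venets and to Flåm and Ben-Israel. Niederländer first controls the primal velocity by a contraction estimate. He then reaches the dual velocity through this formula, a Bregman distance bound and an integrating factor.

In this paper we use the formula in the opposite direction. The energy inequality already makes the *dual* velocity square integrable, and the Lagrangian passes this property to the *primal* velocity in one line. This replaces both the invariance principle and the analysis of the invariant set. The energy inequality, the Lagrangian formula and the recentering are all borrowed. Our contribution is this way of joining them, which we have not seen elsewhere.

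Section II recalls the model and its assumptions. Section III states the results, Section IV proves convergence, and Section V concludes. The appendix verifies that equilibria exist and are optimal, and derives the rate.

## II. Problem formulation

We keep the model of [1]. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. A function of time $x$ is *square integrable* if $\int_0^\infty |x(t)|^2\,dt<\infty$.

### A. Transmission network model

The network is a finite connected graph $(\mathcal V,\mathcal E)$ with arbitrarily oriented lines. In its incidence matrix $C$, the column of line $(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$.

Bus $j$ has a frequency deviation $\omega_j$, a constant disturbance $P_j^m$, a frequency-sensitive load $\hat d_j$, and finitely many controllable loads $d_l$, $l\in\mathcal L(j)$. With branch flow deviations $P=(P_{ij})$, the dynamics are

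$$M_j\dot\omega_j=P_j^m-\sum_{l\in\mathcal L(j)}d_l-\hat d_j-(CP)_j,\qquad \dot P_{ij}=B_{ij}\,\omega^0(\omega_i-\omega_j). \tag{1}$$

As in [1], the inertias $M_j$, the line coefficients $B_{ij}$, the nominal frequency $\omega^0$ and the damping constants $D_j$ below are positive. Put $M:=\operatorname{diag}(M_j)$ and $\Xi:=\operatorname{diag}(B_{ij}\omega^0)$.

### B. Optimal load control

Load $l$ ranges over a compact interval $[\underline d_l,\overline d_l]$ and has disutility $c_l$. The problem to be solved is

**OLC**

$$\min_{\underline d\le d\le\overline d,\ \hat d}\ \sum_{j\in\mathcal V}\Big(\sum_{l\in\mathcal L(j)}c_l(d_l)+\frac{\hat d_j^{\,2}}{2D_j}\Big)\quad\text{subject to}\quad \sum_{j\in\mathcal V}\Big(\sum_{l\in\mathcal L(j)}d_l+\hat d_j\Big)=\sum_{j\in\mathcal V}P_j^m. \tag{2}$$

The following condition is in force throughout.

**C0:** Each $c_l$ is strictly convex and twice continuously differentiable on $[\underline d_l,\overline d_l]$.

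The loads at bus $j$ respond to the local frequency by

$$\hat d_j=D_j\omega_j,\qquad d_l=d_l(\omega_j):=\big[(c_l')^{-1}(\omega_j)\big]_{\underline d_l}^{\overline d_l}. \tag{3}$$

That is, $d_l(\nu)$ is obtained by clipping $\nu$ to $[c_l'(\underline d_l),c_l'(\overline d_l)]$ and applying $(c_l')^{-1}$. A *trajectory* is a solution of (1) and (3) on $[0,\infty)$.

**Remark 1.** Two further assumptions are made in [1]. One is feasibility of *OLC*, which is automatic because $\hat d$ is unconstrained. The other, called C1 there, requires $c_l''$ to have a positive lower bound and $(c_l')^{-1}$ to have a Lipschitz derivative. As in [3], convergence will not need C1.

## III. The closed loop as a primal-dual algorithm

### A. Key results

For $\nu\in\mathbb R$, define the dual function and the net load of bus $j$ by

$$\Phi_j(\nu):=\min_{\underline d_l\le d_l\le\overline d_l,\ \hat d_j}\Big(\sum_{l\in\mathcal L(j)}\big(c_l(d_l)-\nu d_l\big)+\frac{\hat d_j^{\,2}}{2D_j}-\nu\hat d_j+\nu P_j^m\Big), \tag{4}$$

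$$f_j(\nu):=\sum_{l\in\mathcal L(j)}d_l(\nu)+D_j\nu-P_j^m .$$

Let $\Phi(\omega):=\sum_j\Phi_j(\omega_j)$ and $f(\omega):=(f_j(\omega_j))_{j\in\mathcal V}$. The distributed dual problem of [1] is

**DOLC**

$$\max_\omega\ \Phi(\omega)\quad\text{subject to}\quad C^T\omega=0 .$$

Its Lagrangian is $L(\omega,P):=\Phi(\omega)-\omega^TCP$, and its dual is $\min_P\sup_\omega L(\omega,P)$.

**Lemma 1.** The minimum in (4) is attained only at $d_l=d_l(\nu)$, $\hat d_j=D_j\nu$. The function $f_j(\nu)-D_j\nu$ is continuous and nondecreasing, and $\Phi_j'=-f_j$.

*Proof:* The minimization separates into scalar problems. Since $c_l'$ is continuous and strictly increasing, $d_l(\nu)$ is the only minimizer of $c_l(d_l)-\nu d_l$, and it is continuous and nondecreasing in $\nu$. The quadratic in $\hat d_j$ is minimized only at $D_j\nu$.

Using the minimizer for $\nu=a$ as a trial point for $\nu=b$ gives $\Phi_j(b)\le\Phi_j(a)-f_j(a)(b-a)$. The same holds with $a$ and $b$ exchanged. So the difference quotient of $\Phi_j$ lies between $-f_j(a)$ and $-f_j(b)$. Let $b\to a$. ■

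The closed loop (1), (3) therefore reads

$$M\dot\omega=-f(\omega)-CP=\nabla_\omega L,\qquad \Xi^{-1}\dot P=C^T\omega=-\nabla_PL. \tag{5}$$

An *equilibrium* is a point $(\omega^*,P^*)$ with $f(\omega^*)+CP^*=0$ and $C^T\omega^*=0$.

**Theorem 1.** Under C0, the system (5) has an equilibrium. Let $(\omega^*,P^*)$ be any equilibrium, and let $(d^*,\hat d^*)$ be given by (3) at $\omega^*$. Then

1) $(d^*,\hat d^*)$ is the unique solution of *OLC*;
2) $\omega^*$ is the unique solution of *DOLC*;
3) $P^*$ solves the dual of *DOLC*.

This is a direct verification, given in Section VI-A. The next statement is the main theorem of [1].

**Theorem 2.** Under C0, every trajectory $(d(t),\hat d(t),\omega(t),P(t))$ converges as $t\to\infty$. Its limit $(d^*,\hat d^*,\omega^*,P^*)$ has properties 1)–3) of Theorem 1.

### B. Implications

The proof has two by-products. Neither is needed for Theorem 2.

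1) *Weaker regularity.* Second derivatives of $c_l$ are never used, so Theorems 1 and 2 hold for strictly convex, continuously differentiable disutilities.
2) *Rate of convergence.* If $c_l''$ has a positive lower bound for every $l$, then $(\omega(t),P(t))$ converges exponentially from every initial state (Section VI-B). This is a global form of the local estimate in [1, Theorem 5]. Estimates of this type are known for related systems [7].

## IV. Convergence analysis

*Proof of Theorem 2:* Let $v(t)=(\omega(t),P(t))$ solve (5). Take any equilibrium $v^*=(\omega^*,P^*)$ and set

$$U(v):=\tfrac12(\omega-\omega^*)^TM(\omega-\omega^*)+\tfrac12(P-P^*)^T\Xi^{-1}(P-P^*).$$

*Step 1: $\dot P$ is square integrable.* Subtracting the equilibrium equations from (5) gives

$$M\dot\omega=-\big(f(\omega)-f(\omega^*)\big)-C(P-P^*),\qquad \Xi^{-1}\dot P=C^T(\omega-\omega^*). \tag{6}$$

The two terms containing $C$ cancel in $\dot U$, so by Lemma 1

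$$\dot U=-(\omega-\omega^*)^T\big(f(\omega)-f(\omega^*)\big)\le-\sum_{j\in\mathcal V}D_j(\omega_j-\omega_j^*)^2. \tag{7}$$

Since $U\ge0$, it follows that $v$ is bounded and $\omega-\omega^*$ is square integrable. By (6), so is $\dot P$.

*Step 2: $\dot\omega$ is square integrable.* By (5) and the chain rule,

$$\frac{d}{dt}L(v(t))=\dot\omega^TM\dot\omega-\dot P^T\Xi^{-1}\dot P. \tag{8}$$

Integrate over $[0,T]$. The integral of the left side is bounded in $T$, because $L$ is continuous and $v$ is bounded. The integral of the last term is bounded by Step 1. Hence $\int_0^\infty\dot\omega^TM\dot\omega\,dt<\infty$.

*Step 3: $v$ converges.* Since $\dot v$ is square integrable, there are times $t_n\to\infty$ with $\dot v(t_n)\to0$. Since $v$ is bounded, we may also assume $v(t_n)\to\bar v$. The right sides of (5) are continuous, so $\bar v$ is an equilibrium.

Now apply (7) with $v^*=\bar v$. Then $U(v(t))$ is nonincreasing and tends to $0$ along $t_n$, so $v(t)\to\bar v$. The loads converge because (3) is continuous, and Theorem 1 gives properties 1)–3). ■

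**Remark 2.** We add three comments on the argument.

1) The inequality (7) and the recentering in Step 3 are shared with [4]. There the equilibrium $\bar v$ comes from the invariance principle, which rests on the invariance of limit sets and hence on continuous dependence on initial data. Here it comes from (8), and only the given trajectory is examined.
2) Compared with [9], we need no estimate comparing two nonconstant solutions and no monotonicity of the speed. One sequence of times with small velocity is enough.
3) Trajectories exist from every initial state. Peano's theorem gives a local solution of (5), and (7) keeps it bounded, so it extends to $[0,\infty)$.

## V. Conclusion

For the linearized network model with positive inertia, damping and line coefficients and with smooth strictly convex disutilities, the convergence theorem of [1] follows from the derivatives of two functions, the energy $U$ and the Lagrangian $L$. Radial and meshed networks are treated alike. Step 1 uses damping at every bus, and Step 2 uses the gradient form (5). It would be interesting to find an equally short argument when some buses are undamped or when line limits add projections to the dynamics.

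## VI. Appendix

### A. Proof of Theorem 1

The graph is connected, so $\ker C^T$ consists of the multiples of $\mathbf 1$. Hence the range of $C$ consists of the vectors whose entries sum to zero. By Lemma 1, the function $\sum_jf_j$ increases continuously from $-\infty$ to $\infty$, so it has a zero $\nu$. Then $CP^*=-f(\nu\mathbf 1)$ has a solution, and $(\nu\mathbf 1,P^*)$ is an equilibrium.

Now let $(\omega^*,P^*)$ be any equilibrium. Then $\omega^*=\nu\mathbf 1$ for some $\nu$, and summing the entries of $f(\omega^*)+CP^*=0$ gives $\sum_jf_j(\nu)=0$. This says that $(d^*,\hat d^*)$ is feasible for (2).

1) Subtract $\nu\sum_j\big(\sum_{l\in\mathcal L(j)}d_l+\hat d_j\big)$ from the objective of (2). By Lemma 1, $(d^*,\hat d^*)$ is the only minimizer of the result subject to $\underline d\le d\le\overline d$. The subtracted term is constant on the feasible set, so $(d^*,\hat d^*)$ is the only solution of *OLC*.

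2) Each $\Phi_j'=-f_j$ is strictly decreasing, so $L(\cdot,P^*)$ is strictly concave. Its gradient vanishes at $\omega^*$, which is therefore its only maximizer. It agrees with $\Phi$ on the feasible set of *DOLC*, and that set contains $\omega^*$. So $\omega^*$ is the only solution of *DOLC*.

3) Since $C^T\omega^*=0$, every $P$ satisfies
$$\sup_\omega L(\omega,P)\ge L(\omega^*,P)=L(\omega^*,P^*)=\sup_\omega L(\omega,P^*).\qquad ■$$

### B. Exponential convergence

**Proposition 1.** Assume C0 and that every $c_l''$ has a positive lower bound. Then there is $\tau>0$, independent of the initial state, such that every trajectory satisfies
$$U(v(t))\le e^{1-t/\tau}\,U(v(0))\qquad\text{for all } t\ge0,$$
where $U$ is centered at the limit $v^*$ of that trajectory.

*Proof:* Write $U(t):=U(v(t))$, and let $\lesssim$ denote an inequality up to a factor depending only on the system data. The lower bound on $c_l''$ makes $f$ Lipschitz. So $\nabla L$ is Lipschitz and vanishes at $v^*$, which gives $|L(v)-L(v^*)|\lesssim U(v)$. Repeating Steps 1 and 2 on $[t,\infty)$ yields

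$$\int_t^\infty\big(|\omega-\omega^*|^2+|\dot\omega|^2\big)\,ds\lesssim U(t).$$

The vector $P(t)-P^*=-\int_t^\infty\dot P\,ds$ lies in the range of $\Xi C^T$. The matrix $C$ is injective on this range, since $C\Xi C^T\theta=0$ implies $|\Xi^{1/2}C^T\theta|^2=0$. Hence (6) gives

$$|P-P^*|\lesssim|C(P-P^*)|\lesssim|\omega-\omega^*|+|\dot\omega|.$$

Together these bounds show that $I(t):=\int_t^\infty U(s)\,ds\le\tau U(t)$ for a constant $\tau>0$.

We finish with the standard integral-inequality argument of Haraux and Komornik; see [11]. From $I\le-\tau\dot I$ we get $I(t)\le\tau U(0)e^{-t/\tau}$. Since $U$ is nonincreasing, $\tau U(t+\tau)\le I(t)$. This proves the claim for times at least $\tau$. For earlier times it follows from $U(t)\le U(0)$. ■
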